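\documentclass{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ring}{\mathbb{A}}
\newcommand{\RP}{\mathbb{RP}^2}
\newcommand{\PGL}{\mathrm{PGL}_3(\real)}
\newcommand{\Mc}[1]{\mathcal{#1}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(#1).}}
\newcommand{\remend}{\unskip\hfill\hbox{$\bullet$}}

\begin{document}

\title{Robust Coexistence of Infinitely Many Stable Inter-Event Patterns in a Linear System under Region-Based Self-Triggered Control}
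\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many stable steady state patterns the inter-event times (IETs) of a linear system can have under region-based self-triggered control. For one explicit third order plant and gain, we construct an exponentially stabilizing rule that has infinitely many attracting periodic patterns. The rule has finitely many regions, each a finite union of polyhedral cones. The same patterns persist under every sufficiently small time-invariant perturbation of the plant, the gain, the IETs and the regions. In contrast, a planar system with finitely many boundary rays and invertible transition matrices has finitely many attracting patterns. The rule can also be made to run any two-counter machine, for an open cone of initial states and under all these perturbations. Hence, convergence of the IETs to a periodic sequence is undecidable, even for trajectories whose sequence of regions is insensitive to small changes in all the data.
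\end{abstract}

\begin{IEEEkeywords}
Self-triggered control, Inter-event times, Robustness, Multistability, Undecidability
\end{IEEEkeywords}

\section{Introduction}

A region-based self-triggering rule (RBSTR) picks the next inter-event time (IET) from a finite list, according to the cone that contains the sampled state. A scheduler that shares a network among such loops would like to have the list of all periodic patterns on which the IETs can settle. One may expect this list to be finite, at least after an arbitrarily small change in the parameters. In this paper, we show that this expectation fails for a third order plant.

\subsection{Literature review}

Conic partitions for state dependent sampling appear in~\cite{Fiter}. The asymptotic behavior of IETs in planar event-triggered systems is studied in~\cite{PSH,RTplanar}. References~\cite{GMaverage,GMchaos} relate periodic patterns to invariant subspaces of products of transition matrices, and~\cite{GMchaos} exhibits chaotic IETs. Our starting point is the work of Rajan and Tallapragada~\cite{RT}. They give conditions for the existence and the asymptotic stability of positively invariant subregions under an RBSTR, and hence for local convergence of the IETs to a \emph{given} periodic sequence. These conditions treat one sequence at a time. They do not say how many sequences can pass the test.

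The number of attractors is a classical subject in dynamics. Newhouse~\cite{Newhouse} found infinitely many sinks on a residual subset of an open set of diffeomorphisms. References~\cite{Berger,BB} obtain them at every, or almost every, parameter of locally generic smooth families. For piecewise linear maps, \cite{Simpson} studies special parameter values with infinitely many stable cycles. In the other direction, injective piecewise contractions of an interval have finitely many periodic orbits~\cite{NP}, and finiteness is generic in classes of piecewise contractions of higher dimension~\cite{CB,JL}. Piecewise affine maps can simulate Turing machines and counter machines~\cite{KCG,BBKPT}, but these simulations use exact coefficients. Reachability questions whose answers are insensitive to small \emph{time-varying} noise are decidable~\cite{AB}.

Our construction borrows two ideas. The first is to cancel an unknown constant error by averaging over a finite group, and to repeat this recursively. It comes from quantum control and compilation~\cite{VK,KLV}, and the self-correcting sequences of~\cite{BGT} are the closest to ours. In those works, an external agent supplies the sequence of matrices. Here, the sequence must be generated by a memoryless rule from the very state on which the inaccurate matrices act. To achieve this, we use the second idea, a system that simulates a more reliable copy of itself, which is due to G\'acs~\cite{Gacs} for cellular automata.

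\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, concerns one single input plant of order three and a specially designed RBSTR with polyhedral, not necessarily convex, regions. Perturbations are small and constant in time. We establish two limits on how far the analysis in~\cite{RT} can be extended.

First, there is a neighborhood of closed loops in which \emph{every} member is exponentially stable and has the \emph{same} infinite family of attracting patterns. Thus, no genericity assumption can make the list of patterns finite. Compared to~\cite{Newhouse,Berger,BB,Simpson}, which treat other classes of maps, the conclusion holds on an open set of the whole parameter space. Order three is the smallest possible for polyhedral rules with invertible transition matrices (Proposition~\ref{prop:planar}).

Second, an open cone of initial states can generate one aperiodic sequence of regions throughout such a neighborhood. Whether a sequence with this kind of robustness is eventually periodic is undecidable (Corollary~\ref{cor:undecidable}).

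\subsection{Notation}

We let $E_{ij}$ denote the $3\times3$ matrix units and set $e_{ij}(z):=I+zE_{ij}$ for $i\ne j$. The group $\PGL$ acts on the projective plane $\RP$. Its Lie algebra $\mathfrak{sl}_3(\real)$ consists of the traceless matrices. We fix Riemannian distances on $\RP$ and $\PGL$. We write $\gamma^*X:=\gamma^{-1}X\gamma$, so that $(\gamma'\gamma)^*=\gamma^*\gamma'^*$, and $h_\lambda:=\diag(\lambda,\lambda,1)$. Given matrices $g_a$ indexed by letters and a word $v=a_1\cdots a_k$, we let $g_v:=g_{a_k}\cdots g_{a_1}$. The infinite repetition of $v$ is $v^\omega$. A \emph{substitution} maps letters to nonempty words and acts on words letter by letter.

Let $\ring:=\mathbb{Z}[1/6]$, $\Gamma:=\mathrm{GL}_3(\ring)$ and $\Gamma_0:=\mathrm{SL}_3(\ring)$. A \emph{unit} is a number $2^i3^j$ with $i,j\in\mathbb{Z}$. The units are dense in $(0,\infty)$. As $\ring$ is a Euclidean ring, the matrices $e_{ij}(z)$, $z\in\ring$, generate $\Gamma_0$. The group $\Gamma_0$ is dense in $\mathrm{SL}_3(\real)$.

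\section{Problem Setup}

\subsection{System Dynamics}

Consider the sampled data system
\begin{equation}\label{eq:system}
\dot x(t)=Ax(t)+BKx(t_k),\quad t\in[t_k,t_{k+1}),
\end{equation}
with $x\in\real^n$. Let $A_c:=A+BK$. Then $x(t_k+\tau)=G(\tau)x(t_k)$ up to the next event, where
\begin{equation*}
G(\tau):=I+\int_0^\tau \e^{As}\,\mathrm{d}s\,A_c .
\end{equation*}
Our example is
\begin{equation}\label{eq:plant}
A=\begin{bmatrix}0&1&0\\0&0&1\\0&-1&0\end{bmatrix},\
B=\begin{bmatrix}0\\0\\1\end{bmatrix},\
K=-\begin{bmatrix}2&3&3\end{bmatrix},
\end{equation}
for which $A_c$ has the eigenvalues $-1\pm\mathrm{i}$ and $-1$.

\subsection{Triggering Rules, Patterns and Perturbations}

An RBSTR consists of a partition of $\real^n\setminus\{0\}$ into cones $R_1,\ldots,R_r$ and of distinct times $\tau_1,\ldots,\tau_r>0$. It sets
\begin{equation*}
t_{k+1}-t_k=\tau_i\quad\text{if } x(t_k)\in R_i .
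\end{equation*}
The rule is \emph{polyhedral} if each $R_i$ is a finite union of cones defined by finitely many strict or weak linear inequalities. The \emph{itinerary} of a trajectory is the sequence of indices of the regions that contain $x(t_0),x(t_1),\ldots$. For a word $P=j_1\cdots j_p$ of indices, let $G_P:=G(\tau_{j_p})\cdots G(\tau_{j_1})$, and let $R_P$ be the set of states whose itinerary begins with $P$.

\begin{definition}\thmtitle{Attracting pattern}
A word $P$ is an attracting pattern if $G_P$ has a simple positive eigenvalue that exceeds the moduli of its other eigenvalues, with an eigenvector in the interior of $R_P$. We identify two patterns if their infinite repetitions differ by a shift. \remend
\end{definition}

In this case, the eigenvector spans an asymptotically stable positively invariant ray in the sense of~\cite{RT}, and all states near it have the itinerary $P^\omega$.

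\begin{definition}\thmtitle{Perturbation}
A $\delta$-perturbation of a closed loop replaces $A$, $B$, $K$ and each $\tau_i$ by constant values within distance $\delta$ of them. It replaces the regions by any partition into cones $\tilde R_i$ such that $\tilde R_i$ contains every vector of norm one whose $\delta$-ball lies in $R_i$. \remend
\end{definition}

\subsection{Objective}

We ask whether every polyhedral RBSTR has arbitrarily small perturbations with finitely many attracting patterns. We also ask whether an itinerary must be eventually periodic if it is unchanged by small perturbations of the loop and of the initial state.

\section{Persistence of Inter-Event Patterns}\label{sec:persistence}

We begin with the planar case. Here, the familiar argument for interval maps, which attaches attracting cycles to discontinuities (see~\cite{NP}), gives a bound.

\begin{prop}\thmtitle{Finiteness in the plane}\label{prop:planar}
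Let $n=2$, let each $G(\tau_i)$ be invertible, and let the boundaries of the regions consist of $N$ rays in total. Then there are at most $2N+2$ attracting patterns.
\end{prop}
\begin{proof}
We work on the circle of rays. Let $P$ be attracting, and let $H$ be the open half circle that $G_P$ attracts to the corresponding ray $v$. Call a point of $H$ good if its trajectory under the fixed schedule $P^\omega$ is on no boundary ray at any event. The good points include a neighborhood of $v$, and so they form an open set. Let $I$ be its component that contains $v$. By connectedness, all points of $I$ have the itinerary $P^\omega$.

If $I\neq H$, then some endpoint of $I$ lies in $H$ and is not good. So an image of $I$ is an arc that ends at a boundary ray, and its itinerary is a shift of $P^\omega$. Each side of each ray accounts for at most one pattern in this way. The case $I=H$ occurs for at most two patterns, as their half circles are disjoint.
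\end{proof}

For $n=3$, the direction of the state evolves on $\RP$. We now describe the mechanism that preserves infinitely many patterns at once.

\begin{definition}\thmtitle{Self-correcting system}
A self-correcting system consists of a finite alphabet $\Mc{A}$, a substitution $\sigma$ on $\Mc{A}$, elements $g=(g_a)_{a\in\Mc{A}}$ and $\iota$ of $\PGL$, and pairwise disjoint compact sets $D_a\subset\RP$, such that the following hold.
\begin{enumerate}[label=\textbf{(S\arabic*)},leftmargin=*]
\item\label{S1} $g_{\sigma(a)}=\iota g_a\iota^{-1}$ for all $a$.
\item\label{S2} $g_v\iota D_a\subseteq D_{a'}$ whenever $a'\in\Mc{A}$ and $va'$ is a prefix of $\sigma(a)$.
\item\label{S3} There is a smooth map $S$ from a neighborhood of $g$ to $\PGL$, with $S(g)=\iota$, such that the map
\begin{equation*}
\Phi(\tilde g):=\big(S(\tilde g)^{-1}\tilde g_{\sigma(a)}S(\tilde g)\big)_{a\in\Mc{A}}
\end{equation*}
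has zero derivative at $g$. \remend
\end{enumerate}
\end{definition}

The first two conditions say that the map equal to $g_a$ on $D_a$ contains a copy of itself. The third says that errors in the letters affect this copy only to second order, up to a change of coordinates.

\begin{lem}\thmtitle{Persistence at all levels}\label{lem:persistence}
Consider a self-correcting system and let $\delta_0>0$. For all $\tilde g$ close enough to $g$, the iterates $\tilde g^{(j)}:=\Phi^j(\tilde g)$ are defined for all $j\ge0$, and $\dist(\tilde g^{(j)},g)\le4^{-j}\dist(\tilde g,g)$. Moreover, with $S_j:=S(\tilde g^{(j)})$ and $H_j:=S_0\cdots S_{j-1}$,
\begin{equation}\label{eq:level}
\tilde g_{\sigma^j(a)}=H_j\,\tilde g^{(j)}_aH_j^{-1},
\end{equation}
and $\tilde g_vH_jD_a$ lies within $\delta_0$ of $D_{a'}$ whenever $va'$ is a prefix of $\sigma^j(a)$.
\end{lem}
\begin{proof}
Let $L\ge2$ be a common Lipschitz constant on $\RP$ of the finitely many maps $g_v\iota$, where $v$ is a prefix of some $\sigma(a)$. Since $\Phi(g)=g$, condition~\ref{S3} gives
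\begin{equation*}
\epsilon_j:=\dist(\tilde g^{(j)},g)\le(2L)^{-j}\epsilon_0
\end{equation*}
if $\epsilon_0$ is small. Equation~\eqref{eq:level} follows by induction.

If $va'$ is a prefix of $\sigma^j(a)$, then $v=\sigma^{j-1}(v_{j-1})\cdots\sigma(v_1)v_0$, where $v_ia_i$ is a prefix of $\sigma(a_{i+1})$, $a_j=a$ and $a_0=a'$. By~\eqref{eq:level},
\begin{equation*}
\tilde g_vH_j=(\tilde g^{(0)}_{v_0}S_0)(\tilde g^{(1)}_{v_1}S_1)\cdots(\tilde g^{(j-1)}_{v_{j-1}}S_{j-1}).
\end{equation*}
The factor with index $i$ is uniformly within $C\epsilon_i$ of $g_{v_i}\iota$, for a constant $C$. Hence the product is uniformly within $\sum_iL^iC\epsilon_i\le2C\epsilon_0$ of $(g_{v_0}\iota)\cdots(g_{v_{j-1}}\iota)$. By~\ref{S2}, the latter maps $D_a$ into $D_{a'}$.
\end{proof}

\section{Construction of a Self-Correcting System}\label{sec:construction}

The alphabet must be fixed before the words $\sigma(a)$, as each new letter brings a new error and needs its own word. We therefore proceed in two stages. We first cancel the errors using auxiliary symbols, called instructions, which we may introduce freely. We then express each instruction as a word in the fixed alphabet.

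In this section, matrices are taken up to positive factors and act on rays in $\real^3$. The point $(\sx,\sy)$ of \emph{the plane} is the ray through $(\sx,\sy,1)$. Thus, a statement that $\gamma p$ lies in the plane includes the positivity of its third coordinate.

\subsection{Two algebraic lemmas}

Let $\Mc{E}$ be the ring of $\ring$-linear maps of $\mathfrak{sl}_3(\ring)\cong\ring^8$ to itself. It contains $\gamma^*$ for each $\gamma\in\Gamma$.

\begin{lem}\thmtitle{Conjugations span all linear maps}\label{lem:span}
\begin{enumerate}[label=(\roman*)]
\item Each element of $\Mc{E}$ is a sum of nonempty products of the maps $z\ad E_{ij}$, with $z\in\ring$ and $i\ne j$.
\item For each nonempty open $O\subseteq\mathrm{SL}_3(\real)$, the maps $\gamma^*$, $\gamma\in\Gamma_0\cap O$, generate $\Mc{E}$ as an additive group.
\end{enumerate}
\end{lem}
\begin{proof}
We have $(\ad E_{12})^2X=-2\tr(E_{12}X)E_{12}$. Repeated brackets of $E_{12}$ with the $E_{ij}$ span $\mathfrak{sl}_3(\ring)$. Composing on both sides and adding, we thus obtain $X\mapsto\tr(UX)V$ for all $U,V\in\mathfrak{sl}_3(\ring)$. These maps span $\Mc{E}$, since the trace form has determinant $\pm3$, which is invertible in $\ring$. This proves (i).

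The additive group generated by all $\gamma^*$, $\gamma\in\Gamma_0$, is a ring. It contains $e_{ij}(-z)^*-e_{ij}(z)^*=2z\ad E_{ij}$, and so it equals $\Mc{E}$. Let $\Mc{L}$ be the group generated in (ii). Let $\Mc{O}\supseteq O$ be the largest open set such that $\gamma^*\in\Mc{L}$ for all $\gamma\in\Gamma_0\cap\Mc{O}$.

Each point of $\Mc{O}$ has a neighborhood $V$ such that $V$, $e_{ij}(z)V$ and $e_{ij}(2z)V$ lie in $\Mc{O}$ for all small $z\in\ring$. The map $k\mapsto(e_{ij}(kz)\gamma)^*$ is a polynomial of degree at most two. So its values at integers are integer combinations of its values at $0,1,2$, and $e_{ij}(kz)V\subseteq\Mc{O}$ for all $k\in\mathbb{Z}$. Every element of $\ring$ is an integer multiple of a small one. Hence $\Mc{O}$ is invariant under $\Gamma_0$. As it meets $\Gamma_0$, it contains $\Gamma_0$.
\end{proof}

The next lemma is a form of the classical infinitesimal rigidity of $\mathrm{SL}_3$. We give a proof since we cannot divide by primes other than $2$ and $3$.

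\begin{lem}\thmtitle{Rigidity}\label{lem:rigid}
Let $\Mc{W}$ be a left $\Mc{E}$-module. Suppose that $\chi:\Gamma_0\to\Mc{W}$ satisfies $\chi(\gamma'\gamma)=\chi(\gamma)+\gamma^*\chi(\gamma')$ for all $\gamma,\gamma'$. Then there is a $Y\in\Mc{W}$ such that $\chi(\gamma)=\gamma^*Y-Y$ for all $\gamma$.
\end{lem}
\begin{proof}
As $\Mc{E}$ is a full matrix ring, $\Mc{W}\cong\mathfrak{sl}_3(\ring)\otimes\Mc{W}_0$ for an $\ring$-module $\Mc{W}_0$. So we regard the values of $\chi$ as traceless matrices with entries in $\Mc{W}_0$. The signed permutation matrices $f$ in $\Gamma_0$ form a group of order $24$, which is a unit. Averaging over it and subtracting a map $\gamma\mapsto\gamma^*Y-Y$, we may assume that $\chi(f)=0$ for all such $f$. Then $\chi(f^{-1}\gamma f)=f^*\chi(\gamma)$. We show that $\chi=0$.

Write $e_{ij}:=e_{ij}(1)$ and $V_{ij}:=\chi(e_{ij})$. Since $\diag(-1,-1,1)$ commutes with $e_{12}$, the matrix $V_{12}$ is block diagonal with blocks of sizes two and one. Since $f=\diag(1,-1,-1)$ conjugates $e_{12}$ to its inverse, $V_{12}+e_{12}^*f^*V_{12}=0$. Solving this equation and permuting the indices, we get
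\begin{equation*}
V_{ij}=\alpha(E_{ii}-E_{jj}-2E_{ji})+\beta E_{ij}
\end{equation*}
for some $\alpha,\beta\in\Mc{W}_0$. As $e_{12}$ and $e_{13}$ commute, $(e_{12}^*-1)V_{13}=(e_{13}^*-1)V_{12}$. This reads $\alpha(E_{12}-2E_{32})=\alpha(E_{13}-2E_{23})$, and so $\alpha=0$. The relation $e_{12}e_{23}=e_{13}e_{23}e_{12}$ now gives $\beta(E_{12}+E_{23}+E_{13})=\beta(E_{12}+E_{23})$, and so $\beta=0$.

Finally, let $N$ be a power of $6$ and $\gamma=e_{ij}(1/N)$. Then $0=\chi(\gamma^N)=\sum_{k=0}^{N-1}(\gamma^*)^k\chi(\gamma)$. The operator here is $N$ times the identity plus a nilpotent map, and so it is invertible in $\Mc{E}$. Thus $\chi$ vanishes on a generating set.
\end{proof}

\subsection{The alphabet}\label{sec:alphabet}

Consider the point $c:=(2,2)$ and the squares
\begin{equation*}
Q_0:=[\tfrac74,\tfrac94]^2\ \subset\ Q:=[1,3]^2\ \subset\ Z:=[0,3]^2 .
\end{equation*}
We call $\sx':=\sx-2$ and $\sy':=\sy-2$ the centered coordinates. Fix a unit $\eta\le1/4$. The \emph{horizontal operations} are the maps $\sx'\mapsto\mu\sx'$, $\mu\in\{-1,2^{\pm1},3^{\pm1}\}$, and $\sx'\mapsto\sx'\pm\frac18$, all of which fix $\sy$, together with
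\begin{equation*}
u(\sx,\sy):=\Big(2+\frac{\sx'}{1+\eta\sx'},\ \frac{\sy}{1+\eta\sx'}\Big).
\end{equation*}
In centered homogeneous coordinates, $u$ maps $(\sx',\sy',\sw)$ to $(\sx',\sy'-2\eta\sx',\sw+\eta\sx')$. The \emph{linear operations} map $(\sx,\sy)$ to $(\sy,\sx)$, $((\sx+\sy)/2,\sy)$ and $(2\sx-\sy,\sy)$. They have the same form in centered coordinates. All the operations belong to $\Gamma$.

\begin{lem}\thmtitle{Factorization within a square}\label{lem:factor}
Let $C\subseteq Q_0$ be nonempty and compact, and let $\gamma\in\Gamma$ satisfy $\gamma C\subseteq Q_0$. Then $\gamma$ is a product of operations such that all the successive images of $C$ lie in $Q$.
\end{lem}
\begin{proof}
We use centered coordinates, in which $Q=[-1,1]^2$ and $Q_0=[-\frac14,\frac14]^2$.

First, let $\gamma$ be a horizontal translation by $z\in\ring$. For a unit $\mu\in[\frac12,1]$, we can scale $\sx'$ by $\mu$, add $\pm\frac18$ and scale by $1/\mu$, doing the divisions first in each scaling. This translates by $\pm1/(8\mu)$, and it stays in $Q$ if it starts and ends in $|\sx'|\le\frac12$. The numbers $1/(8\mu)\le\frac14$ generate $\ring$ additively, as their denominators include arbitrarily high powers of $2$ and of $3$. Write $z$ as a signed sum of them. Take a positive term next if the partial sum is at most $z$, and a negative term otherwise. Then the partial sums stay within $\frac14$ of the segment from $0$ to $z$, as required. Exchanging the coordinates gives all translations.

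Next, let $\gamma p=Lp+z$ be affine. The scalings and the linear operations generate $\mathrm{GL}_2(\ring)$, by the Euclidean algorithm. Fix a factorization of $L$. For large $N$, we may then scale by $2^{-N}$, apply $L$, translate by $2^{-N}z$ and scale by $2^N$.

In general, scale $\gamma$ by a unit so that its last row $\ell$ is a primitive integer vector. Both $\ell$ and $\ell_0:=(0,0,1)$ are positive on $C$, and we may assume that they are independent. List in angular order the primitive integer vectors of norm at most $N$ in the planar cone that they span, as $\ell_0,\ell_1,\ldots,\ell_m=\ell$. The triangle with vertices $0,\ell_k,\ell_{k+1}$ has no other integer points, and so $\ell_k,\ell_{k+1}$ extend to a basis of $\mathbb{Z}^3$. As $N\to\infty$, the angles between neighbors tend to zero. Hence there are units $\mu_k$ that make all the ratios $\mu_k\ell_{k+1}/\ell_k$ as close to $1$ on $C$ as we wish.

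Let $\gamma_k\in\Gamma$ have the rows $(\mu_k\ell_{k+1}-\ell_k)/\eta$, $\zeta_k$ and $\ell_k$, where $\zeta_k$ is the third basis vector times a small unit. Then $\gamma_kC$ and $u\gamma_kC$ lie in $Q_0$, and the last row of $u\gamma_k$ is $\mu_k\ell_{k+1}$. So $\gamma_0$, $\gamma_{k+1}(u\gamma_k)^{-1}$ and $\gamma(u\gamma_{m-1})^{-1}$ are affine, and the previous case applies to each of them.
\end{proof}

Let $\iota$ be the homothety with center $c$ and ratio $\varepsilon$, where the unit $\varepsilon<1$ is chosen in Proposition~\ref{prop:routes}. Let $\Lambda(i,k):=\diag(4^{-i},4^{-k},1)$. The alphabet $\Mc{A}$ has three kinds of letters. Each letter $a$ has a matrix $g_a\in\Gamma$ and a nonempty compact set $Z_a$ such that $Z_a\cup g_aZ_a\subseteq Z$.

\subsubsection*{Working letters}
Their matrices are $\Lambda(0,3)\gamma$ for each operation $\gamma$, and $\Lambda(0,3)$, $\Lambda(\pm4,3)$, $\Lambda(0,1)$, $\Lambda(0,-3)$ and $\Lambda(0,-2)$. We name them by their matrices and set $Z_a:=Z\cap g_a^{-1}Z$.

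\subsubsection*{Decision letters}
These are two further letters $d_0$ and $d_1$, with matrices $\Lambda(0,3)$ and $\Lambda(0,1)$. For both, $Z_a:=[\frac74,\frac94]\times[0,3]$.

\subsubsection*{Machine letters}
Fix a two-counter machine $\mathsf{M}$ with one halting state, started with both counters at zero. We use the following form, to which the usual one reduces by inserting idle steps. A step reads the state $q$ and tests whether the second counter is zero. Depending on these, it adds $\Delta\in\{-1,0,1\}$ to that counter (never $-1$ to zero), exchanges the counters and enters a state $q'$. Halting is undecidable~\cite{Minsky}.

Give each state $q$ a square $z_q+\nu[0,2]^2\subset Z$, with $z_q\in\ring^2$ and $\nu$ a unit. Place these squares in the strip $\frac34<\sy<1$, with disjoint ranges of ordinates. Much as in~\cite{BBKPT}, the state $q$ with counters $n_1,n_2$ is encoded by $z_q+\nu(2^{-n_1},2^{-n_2})$. Each non-halting state has two letters, one for each outcome of the test. Their sets $Z_a$ are $z_q+\nu([0,2]\times I)$, with $I=[\frac78,\frac98]$ for the outcome zero and $I=[0,\frac58]$ otherwise. Their matrices are $g_a:=\iota m_a$, where
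\begin{equation*}
m_a\big(z_q+\nu(\xi_1,\xi_2)\big):=z_{q'}+\nu(2^{-\Delta}\xi_2,\xi_1).
\end{equation*}
The halting state has one letter $s$. The set $Z_s$ is its square, and $g_s$ is the homothety of ratio $\frac12$ about the center of $Z_s$.

\subsection{Cancellation of first order errors}

An \emph{instruction} is a symbol $b$ with a matrix $g_b\in\Gamma$. A \emph{route} is a word $\pi=b_1\cdots b_m$ of instructions together with an initial \emph{frame} $\varphi_0\in\Gamma$. Its later frames are $\varphi_k:=g_{b_k}\varphi_{k-1}$. Its \emph{error} is
\begin{equation*}
\err(\pi):=\sum_{k=1}^m\varphi_{k-1}^*X_{b_k},
\end{equation*}
an element of the free left $\Mc{E}$-module on symbols $X_b$. If the $X_b$ are given small values in $\mathfrak{sl}_3(\real)$ and each $g_b$ is replaced by $g_b\e^{X_b}$, then the product along the route becomes
\begin{equation}\label{eq:firstorder}
\varphi_m\big(I+\err(\pi)+O(\|X\|^2)\big)\varphi_0^{-1}.
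\end{equation}

We construct one route $\pi_a$ for each letter $a$. We call $\varphi_{k-1}Z_a$ the \emph{cluster} of its $k$th step. We let $C_b$ be the union, over all these routes, of the clusters of the steps that use $b$.

\begin{prop}\thmtitle{Routes with separated clusters}\label{prop:routes}
There is a choice of $\varepsilon$, independent of $\eta$, for which there are routes $\pi_a$ from the frame $\iota$ to the frame $\iota g_a$, with distinct first instructions $J_a$, such that the following hold.
\begin{enumerate}[label=\textbf{(P\arabic*)},leftmargin=*]
\item\label{P1} $\err(\pi_a)=(\iota g_a)^*Y-\iota^*Y$, with $Y$ independent of $a$.
\item\label{P2} $C_b\cup g_bC_b\subseteq Q_0$ for each instruction $b$.
\item\label{P3} For some $\theta\in\ring$, the function $\sy+\theta\sx$ has disjoint ranges on $C_b$ and $C_{b'}$ whenever $b\ne b'$ and $b$ is none of the $J_a$.
\item\label{P4} Let $C'_a$ be the union of the clusters of the non-initial steps that use $J_a$, so that $C_{J_a}=\iota Z_a\cup C'_a$. The sets $\sy(C'_a)$ are disjoint from each other and from $\sy(\iota Z)$. The sets $\sx(\iota^{-1}C'_{d_0})$ and $\sx(\iota^{-1}C'_{d_1})$ are disjoint subsets of $(2,\frac94)$.
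\end{enumerate}
\end{prop}
\begin{proof}
\emph{Step 1: The outline of a route.} Consider the twelve products of a cyclic permutation matrix and a diagonal sign matrix of determinant one. Averaging their conjugations removes the off-diagonal entries of a matrix and equalizes its diagonal entries. So these conjugations sum to zero on $\mathfrak{sl}_3$. A generic point has twelve distinct images in $\RP$, none at infinity. After conjugating by an affine element of $\Gamma$ and changing signs, we obtain $f_1=I,f_2,\ldots,f_{12}\in\Gamma$ such that $\sum_jf_j^*=0$ and the points $f_jc$ lie in the plane and have distinct ordinates. With $\omega_{a,j}:=f_j\iota g_a$, we have
\begin{equation}\label{eq:average}
\sum_{j=1}^{12}(\psi\omega_{a,j})^*=0\quad\text{for all }\psi\in\Gamma .
\end{equation}

Choose maps $\kappa_a,\kappa'_a$ of the form $p\mapsto\mu p+z$, with $\mu$ a unit and $z\in\ring^2$, such that $c$ and all the points $\kappa_af_jc$, $\kappa'_af_jc$ are interior to $Q_0$ and have distinct ordinates. The route $\pi_a$ goes through the frames
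\begin{align*}
\iota&\to\kappa_a\omega_{a,1}\Rightarrow\kappa'_a\omega_{a,1}\to\kappa_a\omega_{a,2}\Rightarrow\kappa'_a\omega_{a,2}\to\cdots\\
&\to\kappa_a\omega_{a,12}\Rightarrow\kappa'_a\omega_{a,12}\to\iota g_a .
\end{align*}
Each single arrow is a new instruction, which we call a \emph{link}. The first link is $J_a$, with matrix $\kappa_a\iota g_a\iota^{-1}$. The matrices of the other links do not depend on $\varepsilon$ or $\eta$. The twelve double arrows, which we call \emph{passes}, are defined in Step 4.

For small $\varepsilon$, the sets
\begin{equation}\label{eq:outline}
\iota Z,\qquad \kappa_a\omega_{a,j}Z_a,\qquad \kappa'_a\omega_{a,j}Z_a
\end{equation}
lie in $Q_0$ and span pairwise disjoint horizontal strips. In particular, no link has a scalar matrix. Let $\Omega$ be the interior of $Q_0$ minus these strips.

We claim that, for small $\varepsilon$, each link $b$ has a point $o_b\in\Omega$ with $g_bo_b\in\Omega$. For links other than the $J_a$, this holds because the strips shrink to finitely many lines. For $J_a$, we take $o_b=\iota p_a$. Here $p_{d_0}=(2.1,200)$ and $p_{d_1}=(2.2,200)$. For machine letters and letters with a linear operation, $p_a=(200,200)$, and for the rest, $p_a=(2,200)$. In each case $p_a$ lies above $Z$, and $g_ap_a$ lies above $g_aZ_a$. Both points are bounded uniformly in $\varepsilon$ and $\eta$. So $\iota p_a$ and $\kappa_a\iota g_ap_a$ miss the strips near $c$ and $\kappa_ac$, respectively, and they miss the other strips for small $\varepsilon$. As $g_aZ_a\subseteq Z$, all these requirements are uniform in $\eta$. We now fix $\varepsilon$.

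\emph{Step 2: Relations that detect the errors.} Introduce an instruction $[\gamma]$ with matrix $\gamma$ for each $\gamma\in\Gamma_0\setminus\{I\}$. Only finitely many of them will be used. Write $X_\gamma:=X_{[\gamma]}$ and $X_I:=0$. Fix an open disc $U\subset\Omega$. A \emph{switch} is a pair $(v,v')$ of words with the same matrix, of one of two kinds.
\begin{itemize}
\item A \emph{triangle} is $([\gamma][\gamma'],[\gamma'\gamma])$, with $\gamma,\gamma',\gamma'\gamma\ne I$. Its \emph{vertices} are $I,\gamma,\gamma'\gamma$. We require that they all map some point of $U$, the \emph{anchor}, into $U$.
\item A \emph{square} is $([\gamma]b,\,b[g_b\gamma g_b^{-1}])$, with $b$ a link and $\gamma\ne I$. Its vertices are $I,\gamma,g_b,g_b\gamma$, and its anchor is $o_b$. We require $\gamma$ to be so close to $I$ that the vertices are distinct in $\PGL$ and map $o_b$ into $\Omega$, and that $\|\gamma o_b-o_b\|<\varepsilon/25$.
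\end{itemize}
Let $\partial(v,v'):=\err(v')-\err(v)$, computed with the initial frame $I$. Let $\Mc{W}$ be the quotient of the free module by the submodule that these elements generate. We write $\equiv$ for equality in $\Mc{W}$.

Whenever $p,\gamma p,\gamma'\gamma p\in U$ for some $p$, we have
\begin{equation}\label{eq:local}
X_{\gamma'\gamma}\equiv X_\gamma+\gamma^*X_{\gamma'} .
\end{equation}
Only the case $\gamma'=\gamma^{-1}\ne I$ needs an argument. Pick $\beta\in\Gamma_0\setminus\{I,\gamma\}$ with $\beta p\in U$. Two triangles give $X_\beta\equiv X_\gamma+\gamma^*X_{\beta\gamma^{-1}}$ and $X_{\beta\gamma^{-1}}\equiv X_{\gamma^{-1}}+(\gamma^{-1})^*X_\beta$, and~\eqref{eq:local} follows.

We now use Macbeath's theorem~\cite{Macbeath}, \cite[Thm.~I.8.10]{BH}. Suppose that a group acts by homeomorphisms on a path connected, simply connected space, and that the translates of a path connected open set $U$ cover the space. The theorem states that the group has the following presentation. The generators are the $\gamma$ with $\gamma U\cap U\ne\emptyset$. The relations equate the generator $\gamma'\gamma$ with the product of $\gamma'$ and $\gamma$ whenever $p,\gamma p,\gamma'\gamma p\in U$ for some $p$.

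The theorem applies to $\Gamma_0$ on the sphere of rays, as $\Gamma_0$ is dense in $\mathrm{SL}_3(\real)$. Make $\Gamma_0\times\Mc{W}$ a group by $(\gamma',X')(\gamma,X):=(\gamma'\gamma,X+\gamma^*X')$. By~\eqref{eq:local}, the map $\gamma\mapsto(\gamma,X_\gamma)$ on the generators extends to a homomorphism on $\Gamma_0$. Lemma~\ref{lem:rigid} then gives a $Y$ in the free module such that $X_\gamma\equiv\gamma^*Y-Y$ for all $\gamma\in\Gamma_0$ near $I$.

For a link $b$, let $V_b:=X_b-(g_b^*Y-Y)$. The squares give $(\gamma^*-1)V_b\equiv0$ for all $\gamma\in\Gamma_0$ near $I$. Taking $\gamma=e_{ij}(\pm z)$, with $z$ a small unit, we get $(\ad E_{ij})V_b\equiv0$. So $V_b\equiv0$ by Lemma~\ref{lem:span}(i). Thus a link from the frame $\varphi$ to the frame $\varphi'$ contributes $\varphi'^*Y-\varphi^*Y$ to the error in $\Mc{W}$. By~\eqref{eq:average}, the thirteen links of $\pi_a$ together contribute $(\iota g_a)^*Y-\iota^*Y$ in $\Mc{W}$. Therefore, \ref{P1} holds exactly if the total error of the passes equals a certain finite sum
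\begin{equation}\label{eq:needed}
\sum_{(v,v')}\omega_{a,1}^*\,N_{a,v,v'}\,\partial(v,v'),\qquad N_{a,v,v'}\in\Mc{E}.
\end{equation}

\emph{Step 3: Writing the coefficients with strong contractions.} Fix a term of~\eqref{eq:needed} and write $N$ for its coefficient $N_{a,v,v'}$. Let $\Pi\in\Mc{E}$ be the map that deletes the entries $(1,3)$, $(2,3)$, $(3,1)$ and $(3,2)$. Then $h_\lambda^*\Pi=\Pi$ for all $\lambda$. Being a nonzero coordinate projection, $\Pi$ generates $\Mc{E}$ as a two-sided ideal. So, by Lemma~\ref{lem:span}(ii), $N$ is a finite sum
\begin{equation*}
N=\sum_\beta\beta^*\Pi N_\beta,\qquad N_\beta\in\Mc{E},
\end{equation*}
with each $\beta\in\Gamma_0$ so close to $I$ that the twelve sets $\beta\omega_{a,j}Z_a$ lie in the plane and have disjoint ranges of ordinates.

By the same lemma, $\Pi N_\beta$ is a finite sum $\sum\pm\alpha^*$, with each $\alpha\in\Gamma_0$ as close as we wish to the translation that takes the origin $0$ of the plane to the anchor. Hence
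\begin{equation}\label{eq:sites}
N=\sum\pm(\alpha h_\lambda\beta)^*\quad\text{for every unit }\lambda .
\end{equation}
We call each term of~\eqref{eq:sites} a \emph{site} of $\pi_a$. The \emph{nodes} of the site are the images of $\alpha0$ under the vertices of its switch. We take $\alpha$ close enough to the translation that three open conditions hold:
\begin{enumerate}[label=(\alph*)]
\item the nodes lie in $\Omega$;
\item for a square, $\alpha0$ and $\gamma\alpha0$ are at distance less than $\varepsilon/25$ from the anchor;
\item the differential of $\sy\circ\alpha$ at $0$ has disjoint ranges on the twelve sets $\beta\omega_{a,j}Z_a$.
\end{enumerate}

We may also assume that all nodes of all routes are distinct, and that nodes of different sites have different ordinates. Indeed, let $t_z$ be the translation by $z$. As $t_z^*$ is quadratic in $z$,
\begin{equation*}
\alpha^*=\sum_{\emptyset\ne I\subseteq\{1,2,3\}}(-1)^{|I|+1}(t_{z_I}\alpha)^*,\qquad z_I:=\sum_{i\in I}z_i .
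\end{equation*}
We replace each site by seven sites in this way, using separate small vectors $z_1,z_2,z_3\in\ring^2$ for each. Any two of the vectors $z_I$ vary independently, and the vertices of a switch are distinct projective maps. So each unwanted coincidence is a proper algebraic condition on these vectors, and we can avoid them all.

\emph{Step 4: The passes.} Order the sites of $\pi_a$, and let $\psi:=\alpha h_\lambda\beta$ for each. The $j$th pass starts at the frame $\kappa_a\omega_{a,j}$. For each site in turn, it jumps to the frame $\psi\omega_{a,j}$ and runs one of the two words of the switch. Finally, it jumps to $\kappa'_a\omega_{a,j}$. The matrix of each jump is independent of $j$, and we make the jump a single new instruction shared by the twelve passes. At a site with sign $+$, the first pass runs $v'$ and the others run $v$. At a site with sign $-$, the first pass runs $v$ and the others run $v'$.

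If the first pass made the same choices as the others, the total error of the passes would be zero by~\eqref{eq:average}. So the actual total is $\sum\pm(\psi\omega_{a,1})^*\partial(v,v')$, which equals~\eqref{eq:needed} by~\eqref{eq:sites}. This proves~\ref{P1} for every $\lambda$. We set to zero the symbols in $Y$ of instructions that no route uses.

Choose a small $\theta\in\ring$ such that $\sy+\theta\sx$ has pairwise disjoint ranges on the nodes and the sets~\eqref{eq:outline}, and such that (c) holds with $\sy+\theta\sx$ in place of $\sy$. Then let $\lambda\to0$. Each cluster either lies in a set~\eqref{eq:outline} or shrinks to a node. This gives~\ref{P2} for small $\lambda$.

Clusters with different instructions share a set~\eqref{eq:outline} or a node in only two cases. The first is $\iota Z$, where only the $J_a$ are used. The second is the node $\alpha0$ of a site, where the clusters are $\alpha h_\lambda\beta\omega_{a,j}Z_a$. By (c) and Taylor's formula, $\sy+\theta\sx$ has disjoint ranges on these for small $\lambda$. This gives~\ref{P3}. Finally, $C'_a$ consists of clusters near the nodes $\alpha0$ and $\gamma\alpha0$ of the squares with $b=J_a$. So (a), (b), the distinct ordinates of different sites and the choice of $p_{d_0},p_{d_1}$ give~\ref{P4}.
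\end{proof}

\subsection{From instructions to letters}

Next, we replace each instruction by a word in $\Mc{A}$. The order of magnitude of $\sy$ records how far the word has progressed.

\begin{thm}\thmtitle{Existence of a self-correcting system}\label{thm:selfcorrecting}
For each machine $\mathsf{M}$ and each unit $\eta\le\frac14$, the matrices $g_a$ and $\iota$ above are part of a self-correcting system. The sets $D_a\subseteq Z$ are finite unions of rational polygons, and $D_a=Z_a$ for machine letters. Moreover,
\begin{enumerate}[label=\textbf{(S4)},leftmargin=*]
\item\label{S4} all the words $\sigma(a)$ begin with the letter $\Lambda(0,3)$ and end with the letter $\Lambda(0,-2)$, and none is a prefix of another.
\end{enumerate}
\end{thm}
\begin{proof}
List the instructions used in Proposition~\ref{prop:routes} as $b_1,\ldots,b_m$. The first group consists of those other than the $J_a$. The second group consists of the $J_a$ with $a\ne d_0,d_1$. The list ends with $b_{m-1}=J_{d_1}$ and $b_m=J_{d_0}$.

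For $j\le m-2$, choose an affine $T_j\in\Gamma$ that maps $Q_0$ into $I_j\times[\frac74,\frac94]$, where the $I_j\subset[\frac74,2)$ are disjoint intervals. We take the abscissa of $T_j$ to be an injective affine function of $\sy+\theta\sx$ in the first group, and of $\sy$ in the second. Let $T_0:=I$ and
\begin{equation*}
T_m(\sx,\sy)=T_{m-1}(\sx,\sy):=\big(2+(\sx-2)/\varepsilon,\ \sy\big).
\end{equation*}
By~\ref{P2}, \ref{P4} and the definition of $Z_{d_i}$, we have $T_jC_{b_l}\subseteq Q_0$ for all $l\ge j$.

\emph{The words.} For $i,k\ge0$ and $p\in Q$, we say that $\Lambda(i,k)p$ has \emph{position} $(i,k)$ and \emph{content} $p$. This point lies in $Z$ and in \emph{band} $k$, the set where $\sy\in4^{-k}[1,3]$. The bands are disjoint and miss the strip $\frac34<\sy<1$.

Starting from a position $(0,k)$, we can apply any operation $\gamma$ to the content. If $\gamma$ is horizontal, then it commutes with $\Lambda(0,k)$, and we use the letter $\Lambda(0,3)\gamma$. If $\gamma$ is linear, we first use $\Lambda(4,3)$ exactly $k$ times to reach the position $(4k,4k)$. As $\gamma$ commutes with $\Lambda(4k,4k)$, we can then use $\Lambda(0,3)\gamma$, followed by $k$ letters $\Lambda(-4,3)$. In both cases we end with $i=0$, and each letter increases the band index by three. By Lemma~\ref{lem:factor}, we can thus apply to the contents any element of $\Gamma$ that maps a given compact subset of $Q_0$ into $Q_0$.

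We define words $W_{b_1},\ldots,W_{b_m}$ together. All start at position $(0,0)$ with the letter $\Lambda(0,3)$. For $j=1,\ldots,m-1$, they continue as follows.
\begin{enumerate}
\item The words $W_{b_l}$, $l\ge j$, apply $T_jT_{j-1}^{-1}$ to the contents $T_{j-1}\bigcup_{l\ge j}C_{b_l}$, all with the same letters. We call the band that they reach the $j$th \emph{test band}.
\item The word $W_{b_j}$ takes the letter $d_1$ and applies $g_{b_j}T_j^{-1}$ to the contents $T_jC_{b_j}$. It then takes $\Lambda(0,1)$, repeats $\Lambda(0,-3)$ until it is in band $2$, and ends with $\Lambda(0,-2)$.
\item The words $W_{b_l}$, $l>j$, take the letter $d_0$. They repeat $\Lambda(0,3)$ until their band index exceeds all those visited by $W_{b_j}$.
\end{enumerate}
The last word $W_{b_m}$ then finishes as in item 2), with the working letter $\Lambda(0,1)$ in place of $d_1$. By construction, $g_{W_b}=g_b$.

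Bands with index $0$ modulo $3$ are visited only along the common part of the words, once each. A band with index $1$ modulo $3$ is visited at most once in total. In a band with index $2$ modulo $3$, the letter depends only on the index. Hence each visited band determines the letter used in it, except for the test bands, where $d_0$ and $d_1$ are used.

Let $\sigma(a)$ be $\pi_a$ with each $b$ replaced by $W_b$. Then~\ref{S1} and~\ref{S4} hold. For $\tilde g$ near $g$, write $\tilde g_{W_b}=g_b\e^{X_b}$ in $\PGL$. The $X_b\in\mathfrak{sl}_3(\real)$ depend smoothly on $\tilde g$ and vanish at $g$. By~\eqref{eq:firstorder} and~\ref{P1}, $\tilde g_{\sigma(a)}$ agrees to first order with $\e^Y\iota g_a\iota^{-1}\e^{-Y}$. So~\ref{S3} holds with $S(\tilde g):=\e^Y\iota$.

\emph{The sets.} For a working letter $a$, let $D_a$ be the part of $Z_a$ in the bands where $a$ is used. For a machine letter, let $D_a:=Z_a$. Let $D^+$ be the part of $Z_{d_0}=Z_{d_1}$ in the test bands. All these sets have disjoint ranges of ordinates. Define $\hat C_b\subseteq C_b$ by $\hat C_{J_a}:=\iota D_a\cup C'_a$, with $D^+$ in place of $D_a$ for decision letters, and by $\hat C_b:=C_b$ for the other instructions. Let
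\begin{align*}
\Mc{X}_1&:=\sx(\iota^{-1}C'_{d_1})\cup\bigcup_{j\le m-2}\sx(T_j\hat C_{b_j}),\\
\Mc{X}_0&:=\sx(\iota^{-1}C'_{d_0})\cup\bigcup_{j\le m-2}\ \bigcup_{l>j}\sx(T_j\hat C_{b_l}).
\end{align*}
These compact sets are disjoint, by~\ref{P3}, \ref{P4} and the choice of the $T_j$. Let $D_{d_i}$ be the part of $D^+$ with abscissa in $\Mc{X}_i$. Then all the $D_a$ are pairwise disjoint.

To verify~\ref{S2}, follow $\iota p$, with $p\in D_a$, along $\sigma(a)$. Each word $W_b$ starts from a point of $\hat C_b$. Before and after a working letter $a'$, the point lies in $Z$. Before it, the point also lies in a band where $a'$ is used, and so it lies in $D_{a'}$. At a test $j\le m-2$, the abscissa lies in the correct set $\Mc{X}_i$ by definition.

The last test is reached only by the words $W_b$ with $b=J_{d_i}$, and such a word takes $d_i$ there. If it started from $C'_{d_i}$, the abscissa again lies in $\Mc{X}_i$ by definition. Otherwise $a=d_i$, and the word started from $\iota p$. Then the abscissa at the test is $\sx(T_{m-1}\iota p)=\sx(p)\in\Mc{X}_i$. This proves~\ref{S2}.
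\end{proof}

\section{Realization by a Self-Triggering Rule}

In this section, we return to system~\eqref{eq:system} with the data~\eqref{eq:plant}. Fix a quadratic Lyapunov norm for $A_c$. Let $\bar\tau>0$ be any number so small that, for all $\tau\in(0,\bar\tau)$, the matrix $G(\tau)$ is a strict contraction in this norm and has positive determinant.

A \emph{schedule} is a tuple $(\tau_1,\ldots,\tau_\ell)\in(0,\bar\tau)^\ell$. Its product is $G(\tau_\ell)\cdots G(\tau_1)\in\PGL$. It is \emph{regular} if the product map is a submersion at it. Its \emph{intermediate points} are the images of $o:=[0:0:1]\in\RP$ under the first $k$ factors, for $1\le k<\ell$. The first part of the next proof is a standard controllability argument on Lie groups~\cite{JK}.

\begin{lem}\thmtitle{Schedules with prescribed products}\label{lem:schedules}
Let $L_a\in\PGL$ be finitely many elements that fix $o$. There are regular schedules with products $L_a$ whose intermediate points are all distinct and different from $o$.
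\end{lem}
\begin{proof}
Let $\Mc{S}$ be the closure of the set of all products. Let $\mathfrak{w}$ be the set of matrices $X$, modulo scalars, such that $\e^{tX}\in\Mc{S}$ for all $t\ge0$. By the Lie product formula, $\mathfrak{w}$ is a convex cone. The set $\mathfrak{w}\cap-\mathfrak{w}$ is the Lie algebra of the closed group $\Mc{S}\cap\Mc{S}^{-1}$.

Since $G(t/N)^N\to\e^{tA_c}$, which is periodic in $\PGL$, we have $\pm A_c\in\mathfrak{w}$. Next,
\begin{equation*}
\e^{-\tau A_c}G(\tau)=I+\tfrac12\tau^2M+O(\tau^3),\qquad M:=-BKA_c,
\end{equation*}
and taking high powers shows that $M\in\mathfrak{w}$. Let $p$ be the characteristic polynomial of $A_c$, and order its roots $\lambda_j$ as $-1+\mathrm{i},-1-\mathrm{i},-1$. In the eigenbasis $(1,\lambda_j,\lambda_j^2)$,
\begin{equation*}
M_{jk}=-(\lambda_k^4+\lambda_k^2)/p'(\lambda_j)\neq0 .
\end{equation*}
The diagonal of $M$ is $(-2-\mathrm{i},-2+\mathrm{i},-2)$, which equals $-A_c$ modulo scalars. It is also the average of $(\e^{tA_c})^*M\in\mathfrak{w}$ over $t=0,2\pi/3,4\pi/3$. Hence $-M\in\mathfrak{w}$.

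The complexification of $\mathfrak{w}\cap-\mathfrak{w}$ thus contains the components of $M$ in the eigenspaces of $\ad A_c$. So it contains $E_{12}$, $E_{21}$, $M_{13}E_{13}+M_{32}E_{32}$ and $M_{31}E_{31}+M_{23}E_{23}$. As $M$ has rank one, the bracket of the last two is
\begin{equation*}
M_{33}\big(M_{11}(E_{11}-E_{33})+M_{22}(E_{33}-E_{22})\big).
\end{equation*}
Since $M_{11}\ne M_{22}$, this matrix and $[E_{12},E_{21}]$ span the traceless diagonal matrices. Brackets with these isolate every $E_{jk}$, $j\ne k$. Therefore $\Mc{S}=\PGL$.

The partial derivatives of the product, translated to the identity, are $(G(\tau_{k-1})\cdots G(\tau_1))^*\Xi(\tau_k)$, where $\Xi:=G^{-1}G'$. For small $\tau$, the matrix $\Xi(\tau)$ is not scalar, and so its conjugates span the Lie algebra. By density, any schedule that is not regular can be extended so that the rank increases. Thus a regular schedule exists. The products then form a dense semigroup with an interior point, and so every element of $\PGL$ is a product. A schedule that contains a regular block is regular. Hence each $L_a$ is the product of a schedule made of three consecutive regular blocks, ending at indices $\ell_1<\ell_2<\ell$.

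Let $o_k$ be the image of $o$ after $k$ factors, so that $o_\ell=o$. A small change in one time outside a regular block can be compensated within that block, keeping the product fixed. Also, neither $G(\tau)z$ nor $G(\tau)^{-1}z$ is locally constant in $\tau$, for any $z\in\RP$. Otherwise, by analyticity, $\Mc{S}$ would fix $z$. Now suppose that $o_i=o_j$, with $1\le i<j\le\ell$.
\begin{itemize}
\item If $j\le\ell_2$, change $\tau_j$ and compensate in the third block.
\item If $i\ge\ell_1$, change $\tau_{i+1}$ and compensate in the first block.
\item Otherwise, change $\tau_i$ and compensate in the second block.
\end{itemize}
In each case, exactly one of $o_i$ and $o_j$ moves. The first two changes also let us move any intermediate point of one schedule without altering the other schedules. Small changes create no new coincidences, and so finitely many of them suffice.
\end{proof}

We can now prove the main result.

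\begin{thm}\thmtitle{Robust coexistence and robust computation}\label{thm:main}
Consider system~\eqref{eq:system} with the data~\eqref{eq:plant}, and let $\mathsf{M}$ be a two-counter machine. There exist a polyhedral RBSTR with IETs in $(0,\bar\tau)$, a number $\delta>0$, an infinite set $\Mc{P}$ of distinct patterns, a nonempty open cone $\Mc{C}$ and a sequence $\Mc{I}$ of indices such that, for every $\delta$-perturbation,
\begin{enumerate}[label=(\alph*)]
\item the origin is globally exponentially stable;
\item every pattern in $\Mc{P}$ is attracting;
\item every initial state in $\Mc{C}$ has the itinerary $\Mc{I}$.
\end{enumerate}
The sequence $\Mc{I}$ is eventually periodic if and only if $\mathsf{M}$ halts.
\end{thm}
\begin{proof}
\emph{The rule.} Apply Theorem~\ref{thm:selfcorrecting} with $\eta=t^2$, where $t$ is a small unit. The off-diagonal entries of $h_tuh_t^{-1}$ are $\eta/t$, $-4\eta t$ and zeros, and its diagonal is $(1+2\eta,1,1-2\eta)$. So it tends to $I$ as $t\to0$. The letters that do not involve $u$ are affine, and they do not depend on $t$ because $\varepsilon$ does not depend on $\eta$. Hence each $h_tg_ah_t^{-1}$ tends to an element $L_a$ that fixes $o$, while $h_tZ$ shrinks to $o$.

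Take the schedules of Lemma~\ref{lem:schedules} for these $L_a$. By regularity, there are schedules $(\tau_{a,1},\ldots,\tau_{a,\ell_a})$ with products exactly $h_tg_ah_t^{-1}$ that tend to them as $t\to0$. Fix $t$ so small that the compact sets
\begin{equation*}
G(\tau_{a,k})\cdots G(\tau_{a,1})h_tD_a,\qquad a\in\Mc{A},\ 0\le k<\ell_a,
\end{equation*}
are pairwise disjoint and the times $\tau_{a,1}$ are distinct. Both are possible since the limiting intermediate points are distinct and differ from $o$. Choose disjoint polygonal neighborhoods of these sets in $\RP$, and assign the IET $\tau_{a,k+1}$ to the neighborhood with index $(a,k)$. Assign any one of these IETs to the rest of $\RP$, and merge the sets with equal IETs. This defines a polyhedral RBSTR. Each letter $a$ corresponds to a word of $\ell_a$ region indices, and the words of different letters begin with different indices.

The finitely many matrices $G(\tau_i)$ remain strict contractions in a common norm under small perturbations. This proves (a).

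We now view directions in the coordinates given by $h_t^{-1}$. A $\delta$-perturbation changes the product along the word of $a$ to some $\tilde g_a$, which tends to $g_a$ as $\delta\to0$. There is a $\delta_0>0$ with the following property for all small $\delta$. A state whose direction is within $\delta_0$ of $D_a$ generates the word of $a$, passing through the interiors of the perturbed regions. By Lemma~\ref{lem:persistence}, for all small $\delta$ and all $j\ge0$,
\begin{equation}\label{eq:key}
\begin{gathered}
\text{a state with direction } H_jp,\ p\in D_a, \text{ generates}\\
\sigma^j(a) \text{ and arrives at the direction } H_j\tilde g^{(j)}_ap .
\end{gathered}
\end{equation}

\emph{Proof of (b).} The matrix $g_s$ has the eigenvalues $1,\frac12,\frac12$, and it maps $D_s$ into its interior. For small $\delta$ and all $j$, the map $\tilde g^{(j)}_s$ also maps $D_s$ into itself. It has a simple dominant eigenvalue, with eigenvector in the interior of $D_s$. By~\eqref{eq:level} and~\eqref{eq:key}, the word of indices $P_j$ that corresponds to $\sigma^j(s)$ is an attracting pattern. Here, the dominant eigenvalue of $G_{P_j}$ is positive because $\det G_{P_j}>0$.

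The words $P_j$ do not depend on the perturbation. In the unperturbed loop, the attracting direction of $P_j$ is $\iota^jz$, where $z\ne c$ is the center of $D_s$. These directions are distinct. One pattern accounts for only finitely many attracting directions, one for each shift. So the $P_j$ include infinitely many distinct patterns.

\emph{Proof of (c).} Let $q_0$ be the initial state of $\mathsf{M}$, and let $a_0,a_1,\ldots$ be the letters of its successive steps. Let $\Mc{C}$ consist of the states with directions $p_0=z_{q_0}+\nu(\xi_1,\xi_2)$, where $|\xi_i-1|<\frac1{16}$. Until $\mathsf{M}$ halts, define
\begin{equation*}
p_{j+1}:=S_j^{-1}\tilde g^{(j)}_{a_j}p_j .
\end{equation*}
Let $\epsilon_0:=\dist(\tilde g,g)$. As $\iota^{-1}g_{a_j}=m_{a_j}$, Lemma~\ref{lem:persistence} gives $p_{j+1}=m_{a_j}p_j+O(4^{-j}\epsilon_0)$ whenever $p_j\in D_{a_j}$.

After $j$ steps, the counters satisfy $n_i\le j$. Compare the coordinates $\xi_i$ of $p_j$ in the current square with their exact values $2^{-n_i}$. The maps $m_a$ merely exchange the two relative errors. So step $j$ increases the larger one by $O(2^{j+1}4^{-j}\epsilon_0)$. These increments sum to less than $\frac1{16}$ for small $\delta$. By induction, the relative errors stay below $\frac18$, and $p_j\in D_{a_j}$ at every step. Since $H_j\tilde g^{(j)}_{a_j}p_j=H_{j+1}p_{j+1}$, statement~\eqref{eq:key} shows that the trajectory generates
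\begin{equation}\label{eq:itinerary}
a_0\,\sigma(a_1)\,\sigma^2(a_2)\cdots .
\end{equation}
If $\mathsf{M}$ halts after $N$ steps, then $p_N\in D_s$, and the sequence continues with $\sigma^N(s)^\omega$. In either case, the corresponding sequence $\Mc{I}$ of indices depends on neither $p_0$ nor the perturbation.

Finally, suppose that $\mathsf{M}$ does not halt. Let $a$ and $a'$ be the two letters named in~\ref{S4}. By~\ref{S4} and induction, $\sigma^j(a)$ and $\sigma^j(a')$ have a common prefix of length at least $j$ that is followed by different letters. Both words occur in the block $\sigma^{j+1}(a_{j+1})$ of~\eqref{eq:itinerary}. So every tail of $\Mc{I}$ contains arbitrarily long words with two different continuations. An eventually periodic sequence cannot have this property.
\end{proof}

\begin{cor}\thmtitle{Undecidability for robust itineraries}\label{cor:undecidable}
Consider system~\eqref{eq:system} with the data~\eqref{eq:plant}. No algorithm can decide, from a rational polyhedral RBSTR and a rational initial state, whether the IETs are eventually periodic. This holds even if the itinerary is promised to be unchanged by all sufficiently small perturbations of the loop and of the initial state.
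\end{cor}
\begin{proof}
It suffices to compute from $\mathsf{M}$ a rational rule that satisfies Theorem~\ref{thm:main}(c), since $h_t(z_{q_0}+\nu(1,1))$ is a rational direction in $\Mc{C}$. We do this by exhaustive search.

Enumerate the candidates for $t$, $\varepsilon$, $\sigma$ and the disjoint finite unions of rational polygons $D_a$, keeping $D_a=Z_a$ for machine letters. Conditions~\ref{S1}, \ref{S2} and~\ref{S4} are decidable. Condition~\ref{S3} amounts to the solvability of a rational linear system for the derivative of $S$, and we may take $S$ affine in a chart. For a candidate that passes and a rational $\delta_0>0$, we can compute an open neighborhood of $g$ that is small enough for Lemma~\ref{lem:persistence} and for the proof of (c). Indeed, those arguments need only bounds on the first two derivatives of explicit maps.

Next, enumerate rational schedules and rational polyhedral partitions. Test whether the products, conjugated by $h_t^{-1}$, lie in this neighborhood. Test also whether the successive images of the closed $\delta_0$-neighborhoods of the $D_a$ lie in the interiors of the proper regions, and whether the times $\tau_{a,1}$ are distinct. These are strict inequalities between computable numbers, and so they can be confirmed in finite time when they hold. We run all the tests in parallel. By the proof of Theorem~\ref{thm:main} and the density of the rationals, one of them succeeds.
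\end{proof}

\begin{rem}\thmtitle{Scope of the construction}
The proof allows arbitrary small constant changes in each matrix $G(\tau_i)$, and not only those caused by changes in the plant. It does rely on the same matrix acting at every visit to a region, on all of its convex pieces. So it makes no claim about time-varying disturbances, and it is consistent with~\cite{AB}. We have not estimated the number of regions or the size of $\delta$. \remend
\end{rem}

\section{Conclusion}

We constructed a polyhedral RBSTR for a third order linear plant under which infinitely many attracting patterns survive all small constant perturbations. The same construction gives an itinerary that is constant on an open set of loops and initial states, and that is eventually periodic exactly when a given counter machine halts. Thus, for general polyhedral rules, the tests of~\cite{RT} for a given pattern cannot be completed to a finite list of steady states, even generically. Nor can they be completed to a decision procedure for convergence to a periodic sequence, even for robust trajectories. We do not know whether these phenomena can occur with convex regions, with only two IETs, or with regions derived from a quadratic event-triggering rule.

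\begin{thebibliography}{99}

\bibitem{Fiter} C.~Fiter, L.~Hetel, W.~Perruquetti, and J.-P. Richard, ``A state dependent sampling for linear state feedback,'' \emph{Automatica}, vol.~48, 2012.

\bibitem{PSH} R.~Postoyan, R.~G. Sanfelice, and W.~P. M.~H. Heemels, ``Explaining the `mystery' of periodicity in inter-transmission times in two-dimensional event-triggered controlled systems,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.

\bibitem{RTplanar} A.~Rajan and P.~Tallapragada, ``Asymptotic behavior of inter-event times in planar systems under event-triggered control,'' arXiv:2201.02090.

\bibitem{GMaverage} G.~de~A. Gleizer and M.~Mazo, Jr., ``Computing the average inter-sample time of event-triggered control using quantitative automata,'' arXiv:2109.14391.

\bibitem{GMchaos} G.~de~A. Gleizer and M.~Mazo, Jr., ``Chaos and order in event-triggered control,'' arXiv:2201.04462.

\bibitem{RT} A.~Rajan and P.~Tallapragada, ``Analysis of inter-event times in linear systems under region-based self-triggered control,'' arXiv:2212.14273.

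\bibitem{Newhouse} S.~E. Newhouse, ``Diffeomorphisms with infinitely many sinks,'' \emph{Topology}, vol.~13, 1974.

\bibitem{Berger} P.~Berger, ``Generic family with robustly infinitely many sinks,'' \emph{Invent. Math.}, vol.~205, 2016.

\bibitem{BB} P.~Berger and S.~Biebler, ``$C^\infty$-Kolmogorov typicality of maps exhibiting infinitely many sinks,'' arXiv:2612.43810.

\bibitem{Simpson} D.~J.~W. Simpson, ``Scaling laws for large numbers of coexisting attracting periodic solutions in the border-collision normal form,'' arXiv:1403.4678.

\bibitem{NP} A.~Nogueira and B.~Pires, ``Dynamics of piecewise contractions of the interval,'' arXiv:1206.5676.

\bibitem{CB} E.~Catsigeras and R.~Budelli, ``Topological dynamics of generic piecewise continuous contractive maps in $n$ dimensions,'' arXiv:1003.2674.

\bibitem{JL} S.~Jain and C.~Liverani, ``Piecewise contractions,'' arXiv:2404.02371.

\bibitem{KCG} P.~Koiran, M.~Cosnard, and M.~Garzon, ``Computability with low-dimensional dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol.~132, 1994.

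\bibitem{BBKPT} V.~D. Blondel, O.~Bournez, P.~Koiran, C.~H. Papadimitriou, and J.~N. Tsitsiklis, ``Deciding stability and mortality of piecewise affine dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol.~255, 2001.

\bibitem{AB} E.~Asarin and A.~Bouajjani, ``Perturbed Turing machines and hybrid systems,'' in \emph{Proc. IEEE Symp. Logic in Computer Science}, 2001.

\bibitem{VK} L.~Viola and E.~Knill, ``Robust dynamical decoupling of quantum systems with bounded controls,'' \emph{Phys. Rev. Lett.}, vol.~90, 2003.

\bibitem{KLV} K.~Khodjasteh, D.~A. Lidar, and L.~Viola, ``Arbitrarily accurate dynamical control in open quantum systems,'' \emph{Phys. Rev. Lett.}, vol.~104, 2010.

\bibitem{BGT} A.~Bouland and T.~Giurgic\u{a}-Tiron, ``Efficient universal quantum compilation: An inverse-free Solovay-Kitaev algorithm,'' arXiv:2112.02040.

\bibitem{Gacs} P.~G\'acs, ``Reliable computation with cellular automata,'' \emph{J. Comput. Syst. Sci.}, vol.~32, 1986.

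\bibitem{Minsky} M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Macbeath} A.~M. Macbeath, ``Groups of homeomorphisms of a simply connected space,'' \emph{Ann. of Math.}, vol.~79, 1964.

\bibitem{BH} M.~R. Bridson and A.~Haefliger, \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem{JK} V.~Jurdjevic and I.~Kupka, ``Control systems on semi-simple Lie groups and their homogeneous spaces,'' \emph{Ann. Inst. Fourier}, vol.~31, 1981.

\end{thebibliography}

\end{document}
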